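# The price of stationarity for neural controllers in discounted stochastic optimal control

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimal control; Stationary and stage-dependent control; Neural networks; Lower bounds; Curse of dimensionality

## Abstract

The cost of replacing stage-dependent neural control functions by a single stationary one is determined for a class of discounted problems with a given initial state. In this class, $m$ of the $d$ state variables obey a fully actuated linear equation in the unit ball, and the others are exogenous. The stage cost is bounded, Lipschitz, and of curvature at most $\kappa$. For a fixed discount factor $\beta$, a fixed $\eta\in(0,1)$, and large $m$, the critical tolerance is
$$\varepsilon_m=\frac{4\beta\kappa}{1-\beta}\,\frac{\ln m}{m}.$$
Every interior strategy made of one-hidden-layer logistic networks can be replaced by one such network, at an additional cost of at most $(1+\eta)\varepsilon_m$. Its size is polynomial in $m$ and in the original sizes and weights. Conversely, for large $d-m$, there are smooth strongly convex problems in which an open-loop sequence is optimal, yet a loss of at most $(1-\eta)\varepsilon_m$ requires more than $2^{d-m}$ logistic, ReLU, or threshold units in a stationary network of any depth. In these problems, near-optimal control can be exponentially cheaper than approximation of the optimal control function.

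## 1. Introduction

This paper concerns discounted infinite-horizon stochastic optimal control problems whose closed-loop control functions are implemented by neural networks. Under mild conditions, such a problem has an optimal control function $g^\circ$ that is the same at all stages. On this ground, Gnecco and Sanguineti (2018) restrict the search to stationary functions, which they regard as computationally preferable. They relate the loss in performance to the error in approximating $g^\circ$, in both directions. They then give conditions under which sigmoidal networks reach a prescribed accuracy without a number of parameters exponential in the state dimension $d$.

The restriction to stationary functions is harmless when all functions are available. We ask what it costs when only networks of moderate size are available, and whether approximating $g^\circ$ is an efficient way to obtain a good stationary network. We consider a given initial state, a large number $m$ of directly actuated state variables, and a stage cost whose curvature is bounded above (Section 2 and Assumption 3.1). We obtain the following results.

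(a) An interior stage-dependent strategy made of logistic networks can be made stationary with a polynomial increase in size and an additional cost of at most $(1+\eta)\varepsilon_m$. The stationary network writes the stage number into the state and reads it back one step later (Theorem 3.1).

(b) We construct two examples with smooth data and an optimal open-loop sequence. One is explicit. The other is obtained by a random choice and has an almost quadratic, strongly convex cost (Proposition 4.1).

(c) The constant in (a) is optimal. In both examples, for large $d-m$, the required number of units jumps from at most a power of $m$ to more than $2^{d-m}$ as the tolerance falls from $(1+\eta)\varepsilon_m$ to $(1-\eta)\varepsilon_m$. The first example covers one hidden layer with arbitrary activations. The second covers any depth with the usual activations. The weights are unrestricted (Theorem 5.1 and Corollary 5.2).

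(d) In the same examples, none of these networks with at most $2^{d-m}$ units approximates $g^\circ$ beyond a fixed accuracy, even in mean square along optimal trajectories (Theorem 5.1).

Among earlier works, the closest in aim is Scherrer and Lesner (2012). They show that nonstationary policies improve the error bounds of approximate value and policy iteration by a factor of up to $1/(1-\beta)$, but they do not consider the size of a policy. Singh et al. (1994) show that stationarity can be costly under partial observation, whereas here the whole state is observed. Dong et al. (2020) and Feng and Zhong (2024) exhibit simple models with optimal policies that are hard to represent. Their comparison is between the policy and the model. We know of no earlier size threshold separating stationary from stage-dependent networks.

Signalling through the plant goes back to Witsenhausen (1968). Using the environment as a memory was studied by Peshkin et al. (1999), and Deverett et al. (2019) observed a trained feedforward agent using it as a clock. Our results give the exact worst-case price of that behavior in the class considered. The simplex code and the distance argument behind the constant are classical for the Gaussian channel at low rates (Shannon, 1959). The explicit example uses the oscillating inner-product function of Daniely (2017).

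Section 2 sets up the model, and Section 3 gives the upper bound. The examples are built in Section 4, and the lower bounds are stated in Section 5. Section 6 is a discussion. Appendix A contains the proofs, and Appendix B the auxiliary results on networks.

## 2. Stationary and stage-dependent neural control

Let $Y$ and $Z$ be the closed Euclidean unit balls of $\mathbb R^m$ and $\mathbb R^\ell$, and let $d=m+\ell$. The state $x_t=(y_t,z_t)\in X:=Y\times Z$ obeys
$$y_{t+1}=Ay_t+u_t+f_1(z_t,\xi_t),\qquad z_{t+1}=f_2(z_t,\xi_t),\tag{1}$$
starting from a given $\hat x=(\hat y,\hat z)$. The controls $u_t$ belong to $U\subset\mathbb R^m$, and the disturbances $\xi_t$ are independent and identically distributed. All functions are Borel, and (1) keeps the state in $X$ for all controls in $U$. Nothing else is assumed about $f_1$, $f_2$, or the disturbances.

A control function is *admissible* if it maps $X$ into $U$. A *strategy* is a sequence $\mathbf g=(g_0,g_1,\dots)$ of admissible functions. If all of them equal $g$, the strategy is *stationary* and is identified with $g$.

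**Problem SOCP$_\infty$.** Minimize, subject to (1) with $u_t=g_t(x_t)$,
$$J(\mathbf g):=\mathbb E\sum_{t=0}^\infty\beta^t h(x_t,u_t,\xi_t),\qquad \beta\in(0,1).$$

The *loss* of a strategy is $J(\mathbf g)-\inf J$. A one-hidden-layer network with $n$ units is a function
$$g(x)=c_0+\sum_{i=1}^n c_i\,\sigma(w_i\cdot x+b_i),\qquad c_i\in\mathbb R^m,\ w_i\in\mathbb R^d,\ b_i\in\mathbb R.\tag{2}$$
It is *logistic* if $\sigma(s)=1/(1+e^{-s})$. Its *weights are bounded by $W$* if $|c_i|,|w_i|\le W$ for $i\ge1$.

**Remark 2.1.** The initial state is given, as in the problem statement of Gnecco and Sanguineti (2018), and this matters. If a strategy has loss at most $\varepsilon$ from every initial state, the usual contraction argument shows that repeating $g_0$ forever has loss at most $\varepsilon/(1-\beta)$.

## 3. From stage-dependent to stationary networks

**Assumption 3.1.** For some $\kappa>0$ and $L\ge1$:

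(i) $U$ is a compact convex subset of the unit ball, and $\|A\|\le1$;

(ii) $|h|\le L$, and $h$ is $L$-Lipschitz in $(y,u)$;

(iii) $h-\frac\kappa2(|y|^2+|Ay+u|^2)$ is concave in $(y,u)$.

For $A=0$ and smooth $h$, item (iii) says that the Hessian in $(y,u)$ is at most $\kappa I$. Convexity of $h$ is not required.

A strategy made of networks is *$L$-interior* if $U$ contains the ball of radius $1/L$ around $g_t(y,z)$ for all $t$, all $|y|\le1+1/L$, and all $z\in Z$. We set
$$\varepsilon_m:=\frac{4\beta\kappa}{1-\beta}\,\frac{\ln m}{m}.$$

**Theorem 3.1.** *Given $\beta,\kappa,L$, and $\eta>0$, there are constants $m_0$ and $C$ with the following property. Let Assumption 3.1 hold, with $m\ge m_0$ and any $\ell\ge0$. Let $\mathbf g$ be an $L$-interior strategy made of logistic networks (2) with at most $n\ge1$ units each and weights bounded by $W\ge1$. Then some admissible logistic network $g$ of the form (2), with at most*
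$$n\,(mW\ln 3n)^C$$
*units, satisfies $J(g)\le J(\mathbf g)+(1+\eta)\varepsilon_m$.*

The construction displaces $y_t$ by a small vector that encodes $t$. The projection of $y_t$ on a random subspace of fixed dimension exceeds roughly $\sqrt{2\ln m/m}$ in norm with probability of order $1/m$. Displacements in that subspace at twice this distance from one another can therefore be recognized. The next lemma gives their least discounted energy.

**Lemma 3.2.** *For $K\ge2$, let*
$$S=\sum_{t=1}^K\beta^{t-1},\qquad S'=\sum_{t=1}^K\beta^{2(t-1)},\qquad E_K=\frac{S^2-S'}{2S}.$$
*If $q_1,\dots,q_K$ have mutual distances at least $1$, then $\sum_{t=1}^K\beta^{t-1}|q_t|^2\ge E_K$. Equality holds for a regular simplex with unit edges and $\sum_t\beta^{t-1}q_t=0$. Moreover, $E_K\to\beta/(1-\beta^2)$ as $K\to\infty$.*

## 4. Two examples with an optimal open-loop sequence

In both examples, the optimal control is a simple function of the previous control. The previous control can be recovered from the state, but only by subtracting a term that small networks cannot compute.

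For $y\in\mathbb R^m$, write $y=(y^1,y^\perp)\in\mathbb R\times\mathbb R^{m-1}$, and let $e=(1,0,\dots,0)$. Given $\beta,\eta\in(0,1)$, fix $0<\rho<\min\{\eta,1/8\}$ and $K\ge2$ such that, with $\lambda:=1-4\rho$,
$$\lambda^2E_K>(1-\eta)(1+\rho)\frac{\beta}{1-\beta^2}.\tag{3}$$

**Control levels.** Let $\tau\in(0,1)$ be small, depending only on $\rho$. Put
$$a_0=\rho/4,\qquad a_{t+1}=\tau a_t^2\quad(0\le t\le K),\qquad a_t=0\quad(t>K+1),$$
and let $r=a_{K+1}/4$. Fix a smooth $B:\mathbb R\to[0,1]$ supported in $[1/2,3/2]$ and equal to $1$ on $[3/4,5/4]$. Define
$$\Lambda(v)=\sum_{t=0}^K a_{t+1}B(v/a_t).$$
The terms have disjoint supports. Hence $\Lambda$ and its first two derivatives are bounded by an absolute multiple of $\tau$, and we may assume $|\Lambda'|\le1$. Also,
$$\Lambda(v)=a_{t+1}\quad\text{whenever } |v-a_t|\le r,\quad t\ge0.\tag{4}$$

**Dynamics.** Let $U$ be the ball of radius $\rho$ around the origin. The state equation is
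$$x_{t+1}=(u_t,0)+\xi_t,\qquad \xi_t=\big(\nu_t+\rho\cos\theta(\zeta_t),\ \omega_t,\ \zeta_t\big).\tag{5}$$
The random variables $\nu,\omega,\zeta$ are independent, with the following laws.

- $\nu$ has a fixed even $C^\infty$ density $\psi$ supported in $[-r,r]$.
- $\omega\in\mathbb R^{m-1}$ has a density $\tilde\gamma$ obtained from the $N(0,\lambda^2I/m)$ density $\gamma$. We multiply $\gamma$ by a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $|\omega|\le\lambda+\rho/2$ and to $0$ for $|\omega|\ge\lambda+\rho$, and normalize.
- $\zeta\in Z$ is specified below, together with the smooth function $\theta$.

The set $X$ is invariant, because $\rho+r+\rho+(\lambda+\rho)\le1$.

**Cost.** Let $G(x)=\Lambda(y^1-\rho\cos\theta(z))$ and $\mu=\rho\,\mathbb E\cos\theta(\zeta)$. Define
$$h(x,u)=\tfrac12(|x|^2+|u|^2)+(1+\beta)\big(\tfrac12G(x)^2-u^1G(x)\big)-\beta\mu u^1.\tag{6}$$
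The initial state is $\hat z=0$, $\hat y=(a_0+\rho\cos\theta(0))e$.

Below, $H$ is an integer that depends only on $\beta$ and $\eta$. It is fixed in Lemma A.1.

**Example 4.1.** Let $\ell=2k$, write $z=(z',z'')\in\mathbb R^k\times\mathbb R^k$, and set
$$\theta(z)=144H\ell\; z'\cdot z''.$$
The two halves of $\zeta$ are independent, with smooth radial densities supported in the shell of radii $1/4$ and $1/2$.

**Example 4.2.** Let $\bar z_1,\dots,\bar z_M$ be a maximal $2^{-11}$-separated subset of the ball of radius $1/2$ in $\mathbb R^\ell$. Comparing volumes gives $M\ge2^{10\ell}$. Fix a smooth function $B_1$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$, and set
$$\theta(z)=\sum_{i=1}^M\theta_i\,B_1(2^{24}|z-\bar z_i|^2).$$
The numbers $\theta_i\in[0,2\pi]$ are chosen in Lemma B.2. Let $\zeta=\bar z_I+\tilde\zeta$, where $I$ is uniform on $\{1,\dots,M\}$, and $\tilde\zeta$ is independent of $I$ with a smooth density supported in the ball of radius $2^{-13}$.

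**Proposition 4.1.** *In both examples:*

*(i) the cost and the disturbance density are $C^\infty$, the Hessian of $h$ in $(y,u)$ is within $\rho$ of the identity in operator norm, and Assumption 3.1 holds with $\kappa=1+\rho$ and $L=2/\rho$;*

*(ii) the loss of any strategy equals*
$$\frac{1+\beta}{2}\sum_{t=0}^\infty\beta^t\,\mathbb E|u_t-G(x_t)e|^2,\tag{7}$$
*so $g^\circ=Ge$ is an optimal stationary control function;*

*(iii) the open-loop strategy $g_t\equiv a_{t+1}e$ is $L$-interior and optimal from $\hat x$.*

*In Example 4.2, the full Hessian of $h$ in $(x,u)$ is also within $\rho$ of the identity, and the derivatives of $h$ and $g^\circ$ of each order are bounded independently of $m$ and $\ell$.*

The examples thus have smooth data, a smooth interior optimal control function, and a Bellman minimization that is strongly convex. We use only the properties proved here, and do not claim that every technical hypothesis of Gnecco and Sanguineti (2018) holds.

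## 5. Lower bounds for stationary networks

To each example we associate a class $\mathcal G$ of admissible control functions, with no bound on the weights.

- For Example 4.1, $\mathcal G$ consists of the admissible networks (2) with at most $2^\ell$ units. The activations are arbitrary locally bounded Borel functions and may differ between units.
- For Example 4.2, $\mathcal G$ consists of the admissible feedforward networks of any depth with affine outputs and at most $2^\ell$ hidden units, each logistic, ReLU, or threshold.

**Theorem 5.1.** *Given $\beta,\eta\in(0,1)$, there are $m_0$, $\ell_0$, and $c>0$ such that the following holds in both examples for $m\ge m_0$ and $\ell\ge\ell_0$ (with $\ell$ even in Example 4.1). For every $g\in\mathcal G$:*

*(i) the loss of $g$ exceeds $(1-\eta)\varepsilon_m$;*

*(ii) along the optimal trajectory $x_t^\circ$,*
$$\sum_{t=1}^2\mathbb E|g(x_t^\circ)-g^\circ(x_t^\circ)|^2\ge c.$$

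Applying Theorem 3.1 to the open-loop strategy of Proposition 4.1(iii), with $n=W=1$, gives the matching upper bound.

**Corollary 5.2.** *In either example, let $n^*(\varepsilon)$ be the least number of units of an admissible stationary logistic network (2) with loss at most $\varepsilon$. For $m$ and $d-m$ sufficiently large in terms of $\beta$ and $\eta$,*
$$n^*\big((1+\eta)\varepsilon_m\big)\le m^{C},\qquad n^*\big((1-\eta)\varepsilon_m\big)>2^{d-m},$$
*where $C$ depends only on $\beta$ and $\eta$.*

Rescaling $h$ gives any prescribed $\kappa$. So the constant $4$ in Theorem 3.1 cannot be lowered, even if exponentially many units and arbitrary depth are allowed. Two regimes deserve mention.

**Fixed $m\ge m_0$ and $d\to\infty$.** The tolerance is then a constant. In Example 4.2, the discount factor, the convexity constant, and the derivative bounds of the cost are constants too. A stage-dependent strategy is exactly optimal with no hidden units, whereas stationary networks need more than $2^{d-m}$. The curse of dimensionality is caused entirely by the requirement of stationarity.

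**$m=\ell\to\infty$.** A stationary network of polynomial size has loss $O(\ln d/d)$. Yet every network in $\mathcal G$, including this one, stays at a fixed distance from $g^\circ$. An argument that proceeds by approximating $g^\circ$ can therefore overestimate the necessary size exponentially. Likewise, no dimension-free bound converts a small loss at the given initial state into a small uniform error, or a small mean-square error along optimal trajectories. This limits possible extensions of the converse estimate in Theorem 3.3 of Gnecco and Sanguineti (2018).

## 6. Discussion

In the class considered, a stationary network can replace a clock by spending control effort. In the worst case, the effort is asymptotically $\varepsilon_m$, and saving any fixed fraction of it takes exponentially many units. The critical tolerance is set by the number of controls, and the size of the jump by the number of exogenous variables. The tolerance vanishes as $\beta\to0$, when the problem becomes static.

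The results have several limits. The exponent $C$ and the starting dimension $m_0$ depend on $\beta$ and $\eta$, so the regime in which $\beta\to1$ together with $m$ is not covered. Theorem 3.1 bounds the number of units, but gives no bound on the new weights and no training procedure. In Example 4.1, the derivatives of the cost with respect to $z$ grow polynomially with $\ell$. Example 4.2 has dimension-free bounds but is not explicit. The threshold for plants in which the controls enter nonlinearly remains open.

## Appendix A. Proofs

Constants denoted by $C$ may change from line to line. They never depend on $m,\ell,n$, or $W$.

### Proof of Lemma 3.2

With $w_t=\beta^{t-1}$,
$$S^2-S'\le\sum_{s,t}w_sw_t|q_s-q_t|^2=2S\sum_tw_t|q_t|^2-2\Big|\sum_tw_tq_t\Big|^2 .$$
This proves the inequality and the equality case. The limit follows from $S\to1/(1-\beta)$ and $S'\to1/(1-\beta^2)$. ∎

### Proof of Theorem 3.1

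Fix $\delta>0$ with $(1+\delta)^4<1+\eta$. Throughout, $m$ is large in terms of $\beta,\kappa,L,\eta$.

**Step 1: the code.** Take the simplex $q_1,\dots,q_K$ of Lemma 3.2 in $\mathbb R^K$. Its vertices satisfy $0<|q_t|\le1$. For $t>K$, put $q_t=(t,0,\dots,0)$. All mutual distances are at least $1$, and $\inf_t|q_t|>0$. Since $\sum_{t>K}\beta^{t-1}t^2\to0$, we can fix $K\ge2$ so that
$$\sum_{t\ge1}\beta^{t-1}|q_t|^2\le(1+\delta)\frac\beta{1-\beta^2}.$$
Set
$$R=\sqrt{\frac{2(1+\delta)\ln m}{m}},\qquad \Delta=2(1+\delta)R,\qquad T=\Big\lceil\frac{\ln m}{\ln(1/\beta)}\Big\rceil .$$
Let $V$ be a uniformly distributed $m\times K$ matrix with orthonormal columns, independent of the disturbances. Put $p_0=0$ and $p_t=\Delta Vq_t$ for $t\ge1$. For $t\le T$, we have $|p_t|\le\Delta T\le1/(4L)$.

**Step 2: the displaced trajectory.** Let $(y_t,z_t,u_t)$ be the trajectory under $\mathbf g$. For $t<T$, define
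$$g_t^*(y,z)=g_t(y-p_t,z)+p_{t+1}-Ap_t .$$
These functions map $X$ into the convex set $U'$ of points whose ball of radius $1/(2L)$ lies in $U$. By (1), they generate the trajectory
$$x_t^*=(y_t^*,z_t),\qquad y_t^*=y_t+p_t,\qquad u_t^*=u_t+p_{t+1}-Ap_t .$$
Since $\mathbb E_Vp_t=0$, Assumption 3.1(iii) and Jensen's inequality give
$$\mathbb E_V\,h(x_t^*,u_t^*,\xi_t)\le h(x_t,u_t,\xi_t)+\tfrac\kappa2(|p_t|^2+|p_{t+1}|^2).$$
The discounted sum of the last terms is at most
$$\frac{\kappa(1+\beta)}2\,\Delta^2\sum_{t\ge1}\beta^{t-1}|q_t|^2\le(1+\delta)^4\varepsilon_m .$$

**Step 3: reading the code.** Call a stage $t\ge1$ *readable* if
$$|V^\top y_t|\le R\quad\text{and}\quad|V^\top(y_t^*-\hat y)|\ge2m^{-2}.$$
We bound the probability that either condition fails, conditionally on $y_t$, which is independent of $V$.

Write a standard Gaussian vector of $\mathbb R^m$ as $N=|N|\vartheta$. The direction $\vartheta$ is uniform and independent of $|N|$, and $\mathbb E|N|^2=m$. For $a=1/(2+2\delta)$, Jensen's inequality gives
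$$\mathbb E\, e^{am|V^\top y_t|^2}\le\mathbb E\, e^{am\sum_{i\le K}\vartheta_i^2}\le\mathbb E\, e^{a\sum_{i\le K}N_i^2}=(1-2a)^{-K/2}.$$
As $amR^2=\ln m$, the first condition fails with probability at most $C/m$.

The second condition fails only if the rotation-invariant vector $V^\top(y_t-\hat y)$ lies in the ball of radius $2m^{-2}$ around $-\Delta q_t$. Since $K\ge2$ and $\Delta\ge m^{-1/2}$, this ball has $m$ disjoint rotated copies. Its probability is thus at most $1/m$.

Let $\mathcal B_t$ be the event that one of the stages $1,\dots,t$ is not readable. Then $\mathbb P(\mathcal B_t)\le Ct/m$. By Step 2 and $\beta^T\le1/m$, we can fix a value of $V$ for which
$$\sum_{t<T}\beta^t\big[\mathbb E\,h(x_t^*,u_t^*,\xi_t)+2L\,\mathbb P(\mathcal B_t)\big]\le J(\mathbf g)+(1+\delta)^4\varepsilon_m+\frac Cm .\tag{8}$$

**Step 4: polynomial gates.** Put $\Gamma=2nW^2$ and $\alpha=m^{-3}\Gamma^{-T}$. For $v_0\in\mathbb R^K$ with $|v_0|\le1$ and $R_0\in[0,1]$, consider the polynomial
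$$P(v)=\mathbb P\Big\{\mathrm{Bin}\big(D,\tfrac14|v-v_0|^2\big)\le\tfrac D4\big(R_0^2+\tfrac12m^{-4}\big)\Big\},\qquad D=\lceil32m^8\ln(1/\alpha)\rceil .$$
On the unit ball, it takes values in $[0,1]$. By Hoeffding's inequality, it is at least $1-\alpha$ when $|v-v_0|\le R_0$, and at most $\alpha$ when $|v-v_0|\ge R_0+m^{-2}$.

Let $P_0$ correspond to $(v_0,R_0)=(V^\top\hat y,0)$. For $1\le t<T$, let $P_t$ correspond to $(\Delta q_t,R+m^{-2})$. Put $\chi_0=P_0$ and $\chi_t=(1-P_0)P_t$. Since $R+2m^{-2}\le\Delta/2$, at most one of $P_1,\dots,P_{T-1}$ exceeds $\alpha$ at any point of the unit ball. Hence $\sum_t\chi_t\le1+T\alpha$ there.

Fix $\bar u\in U'$ and define
$$\bar g(x)=\bar u+\sum_{t<T}\chi_t(V^\top y)\,\big(g_t^*(x)-\bar u\big).$$
Dividing the gates by $1+T\alpha$ would produce a convex combination of points of $U'$. So $\bar g(x)$ is within $2T\alpha$ of $U'$ for every $x\in X$.

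**Step 5: a single hidden layer.** By fact (F1) of Appendix B, each unit of each $g_t^*$ can be replaced by a polynomial in $w_i\cdot x$, with error at most $\alpha/(2TnW)$ on $X$. This changes $\bar g$ by at most $\alpha/2$.

The result is a constant plus at most $T(n+1)$ terms. Each term is a fixed vector times a polynomial of degree at most $(mW\ln3n)^C$ in $K+1$ linear forms of $x$. By (F2), there is a logistic network $g$ with at most $n(mW\ln3n)^C$ units such that $|g-\bar g|\le\alpha$ on $X$. It is admissible, since $3T\alpha\le1/(2L)$.

**Step 6: the closed loop.** Let $(\tilde y_t,z_t,\tilde u_t)$ be the trajectory under $g$, and put $\varrho_t=|\tilde y_t-y_t^*|$, so that $\varrho_0=0$. Suppose that $t=0$, or that $t<T$ is readable and $\varrho_t\le m^{-2}$. At the point $V^\top\tilde y_t$, we then have $\chi_t\ge1-2\alpha$ and $\chi_s\le\alpha$ for $s\ne t$. Since $g_t^*$ is $nW^2$-Lipschitz,
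$$|\tilde u_t-u_t^*|\le nW^2\varrho_t+CT\alpha,\qquad \varrho_{t+1}\le\Gamma\varrho_t+CT\alpha .$$
By induction, for $t<T$ and outside $\mathcal B_t$, both $\varrho_t$ and $|\tilde u_t-u_t^*|$ are at most $CT\alpha\Gamma^T\le m^{-2}$.

The stage costs of the two trajectories therefore differ by at most $2Lm^{-2}$ outside $\mathcal B_t$, and by at most $2L$ on $\mathcal B_t$. The stages $t\ge T$ contribute at most $C/m$. By (8),
$$J(g)\le J(\mathbf g)+(1+\delta)^4\varepsilon_m+C/m\le J(\mathbf g)+(1+\eta)\varepsilon_m .\qquad∎$$

### Proof of Proposition 4.1

(i) The disturbance density at $(y,z)$ is the product of $\psi(y^1-\rho\cos\theta(z))$, $\tilde\gamma(y^\perp)$, and the density of $\zeta$. Hence it is smooth. The function $G$ and its first two derivatives in $y$ are bounded by an absolute multiple of $\tau$. For small $\tau$, formula (6) then gives the Hessian estimate, the bound $|h|\le2$, and a Lipschitz constant at most $3$ in $(y,u)$.

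In Example 4.2, the bumps forming $\theta$ do not overlap. So each derivative of $\theta$, as a multilinear form, is bounded by a constant depending only on its order. This gives the final assertions of the proposition.

(ii) By (5), $\mathbb E[\,|x_{t+1}|^2\mid x_t]=|u_t|^2+2\mu u_t^1+\mathbb E|\xi|^2$. Therefore
$$h(x_t,u_t)+\tfrac\beta2\mathbb E[\,|x_{t+1}|^2\mid x_t]-\tfrac12|x_t|^2=\tfrac{1+\beta}2|u_t-G(x_t)e|^2+\tfrac\beta2\mathbb E|\xi|^2 .$$
Multiply by $\beta^t$, take expectations, and sum. This shows that $J$ equals (7) plus a constant independent of the strategy. The admissible function $Ge$ makes (7) vanish.

(iii) For any strategy,
$$G(x_0)=a_1,\qquad G(x_t)=\Lambda(u_{t-1}^1+\nu_{t-1})\quad(t\ge1).\tag{9}$$
By (4), the open-loop strategy makes (7) vanish. Its controls have norm at most $\rho/4$, so it is $L$-interior. ∎

### A lemma on confusing two stages

Say that $F:Z\to[-1,1]$ is *$H$-uncorrelated* if
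$$\big|\mathbb E[F(\zeta)\cos(j\theta(\zeta))]\big|\le1/H\qquad\text{for }j=1,\dots,H.$$
For an admissible $g$ and $1\le t\le K$, define
$$Q_t(u)=\mathbb E\,\big|g^1((u,0)+\xi)-a_{t+1}\big|^2 .$$
This is the mean-square deviation of the first control component from its optimal value at stage $t$, given that the preceding control was $u$.

**Lemma A.1.** *There are an integer $H$ and a constant $c>0$, depending only on $\beta$ and $\eta$, with the following property. Suppose that the constant $1$ and all the functions $g^1(y,\cdot)$, $y\in Y$, are $H$-uncorrelated. Then, for distinct $s,t\in\{1,\dots,K\}$ and $u,v\in U$ with $|u^1|,|v^1|\le\rho/2$,*
$$Q_t(u)+Q_s(v)\ge c\int\min\{\tilde\gamma(y^\perp-u^\perp),\tilde\gamma(y^\perp-v^\perp)\}\,dy^\perp .\tag{10}$$

*Proof.* By (5),
$$Q_t(u)=\int\tilde\gamma(y^\perp-u^\perp)\,I_{t,u}(y)\,dy,$$
where
$$I_{t,u}(y)=\mathbb E\big[\psi(y^1-u^1-\rho\cos\theta(\zeta))\,(g^1(y,\zeta)-a_{t+1})^2\big].$$
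Fix $y$ with $|y^1|\le\rho/4$ at which the minimum in (10) is positive. Such a point belongs to $Y$. Put $F=g^1(y,\cdot)$ and $\bar F=\mathbb EF(\zeta)$.

Let $a_*>0$ be the least distance between two of $a_2,\dots,a_{K+1}$. One of $a_{t+1}$ and $a_{s+1}$ is at distance at least $a_*/2$ from $\bar F$. Suppose it is $a_{t+1}$; the other case is symmetric. Expand
$$\Psi(\vartheta):=\psi(y^1-u^1-\rho\cos\vartheta)=\sum_{j\ge0}\Psi_j\cos j\vartheta .$$
Then $|\Psi_j|\le C/j^2$ for $j\ge1$, with $C$ depending only on $\psi$ and $\rho$. Since $|y^1-u^1|+r<\rho$,
$$\Psi_0=\int_{-\rho}^{\rho}\frac{\psi(y^1-u^1-a)}{\pi\sqrt{\rho^2-a^2}}\,da\ge\frac1{\pi\rho}.$$
Use the hypothesis for $j\le H$, and the bound $|F-a_{t+1}|\le2$ for $j>H$. This gives
$$\big|\mathbb E[\Psi(\theta(\zeta))(F(\zeta)-a_{t+1})]-\Psi_0(\bar F-a_{t+1})\big|\le C/H .$$
Here $C$ does not depend on $\theta$ or on the law of $\zeta$, so we may fix $H$ with $C/H\le a_*/(4\pi\rho)$. The expectation then has modulus at least $a_*/(4\pi\rho)$. By the Cauchy–Schwarz inequality,
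$$I_{t,u}(y)\ge c':=\Big(\frac{a_*}{4\pi\rho}\Big)^2\frac1{\max\psi}.$$
In either case, $I_{t,u}(y)+I_{s,v}(y)\ge c'$. Integrating over these $y$ proves (10) with $c=c'\rho/2$. ∎

### Proof of Theorem 5.1

Fixing $y$ changes only the biases of a network. Hence, for $\ell\ge\ell_0$, Lemmas B.1 and B.2 show that every $g\in\mathcal G$ satisfies the hypothesis of Lemma A.1.

(ii) Apply (10) with $(t,u)=(1,a_1e)$ and $(s,v)=(2,a_2e)$. The integral equals $1$, and $g^\circ(x_t^\circ)=a_{t+1}e$.

(i) We may assume that the loss is at most $\varepsilon_m$. Let $(x_t,u_t)$ be the trajectory under $g$, and put $\delta_t=u_t^1-a_{t+1}$. By (4), (9), and $|\Lambda'|\le1$,
$$\delta_0=u_0^1-G(x_0),\qquad|\delta_t|\le|u_t^1-G(x_t)|+|\delta_{t-1}| .$$
Together with (7), this gives $\mathbb E\delta_t^2\le C\ln m/m$ for $t\le K$. Moreover, $\mathbb E\,Q_t(u_{t-1})=\mathbb E\delta_t^2$. By Markov's inequality, with probability at least $1-C/\ln m$,
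$$|u_{t-1}^1|\le\rho/2\quad\text{and}\quad Q_t(u_{t-1})\le\frac{\ln^2m}{m}\qquad\text{for all }1\le t\le K.\tag{11}$$

Let $\bar\Phi$ be the standard Gaussian tail function. By Chebyshev's inequality, the cutoff removes mass at most $C/m$ from $\gamma$. The integral in (10) is therefore at least
$$2\bar\Phi\Big(\frac{\sqrt m\,|u^\perp-v^\perp|}{2\lambda}\Big)-\frac Cm .$$
Inequality (10) holds for every eligible pair of controls, so on the event (11) we may apply it to the realized values $u_{t-1}$ and $u_{s-1}$. For $s\ne t$, the Gaussian tail above is then at most $C\ln^2m/m$. Since $\ln\bar\Phi(a)\sim-a^2/2$ as $a\to\infty$,
$$|u_{t-1}^\perp-u_{s-1}^\perp|^2\ge(8\lambda^2-o(1))\frac{\ln m}m ,$$
where $o(1)$ is deterministic and tends to zero as $m\to\infty$, uniformly in $\ell$ and $g$.

By (7) and Lemma 3.2, the loss is at least
$$\frac{1+\beta}2\,\mathbb E\sum_{t=1}^K\beta^{t-1}|u_{t-1}^\perp|^2\ge\big(4(1+\beta)\lambda^2E_K-o(1)\big)\frac{\ln m}m .$$
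By (3), this exceeds $(1-\eta)\varepsilon_m$ for large $m$. ∎

## Appendix B. Auxiliary results on networks

We use four known facts.

**(F1)** For $W\ge1$ and $0<\alpha<1/2$, the logistic function can be approximated within $\alpha$ on any interval of length $4W$ by a polynomial of degree $O(W\ln(W/\alpha))$. This is Bernstein's theorem for analytic functions (DeVore and Lorentz, 1993, Chapter 7), since the logistic function has modulus at most $1$ on the strip $|\mathrm{Im}\,s|\le\pi/2$.

**(F2)** A polynomial of degree at most $D$ in $k$ variables is a uniform limit, on any compact set, of one-hidden-layer logistic networks with $(D+1)^k$ units. One takes finite differences in the weights at zero, with a bias at which no derivative of $\sigma$ vanishes (Mhaskar, 1996).

**(F3)** A class of $\{0,1\}$-valued functions with $p$ real parameters, computable with $q$ arithmetic operations, comparisons, and exponentials, has VC dimension $O(p^2q^2)$. This bound is due to Karpinski and Macintyre; see Anthony and Bartlett (1999, Theorem 8.14).

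**(F4)** Let a class of functions into $[-1,1]$ have pseudo-dimension at most $v\ge1$. Let $\epsilon_1,\dots,\epsilon_M$ be independent, centered, and bounded by $1$. Then, for any points $z_1,\dots,z_M$,
$$\mathbb E\sup_F\Big|\frac1M\sum_i\epsilon_iF(z_i)\Big|\le C\sqrt{v/M},$$
with $C$ absolute (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.7).

The next lemma follows the spherical-harmonic argument of Daniely (2017), with a rank estimate in place of his bound on the weights. The one after it is a standard random-labelling argument. Both are tools, and we claim no novelty for them.

**Lemma B.1.** *In Example 4.1, for $\ell$ large in terms of $H$, every $F:Z\to[-1,1]$ of the form $c_0+\sum_{i=1}^nF_i(w_i\cdot z)$, with $n\le2^\ell$ and locally bounded Borel $F_i$, is $H$-uncorrelated.*

*Proof.* Condition on the norms of the two halves of $\zeta$. Their directions $a,b$ are independent and uniform on the sphere $S^{k-1}$. With $s=a\cdot b$, we have $\cos(j\theta(\zeta))=\cos(Ns)$ for some $N\ge18Hk$.

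The density $\varpi$ of $s$ is proportional to $(1-s^2)^{(k-3)/2}$. Let $\Pi_0,\Pi_1,\dots$ be its orthonormal polynomials. We split the expansion of $\cos(Ns)$ at degree $4k$.

*Low degrees.* Let $P$ have degree less than $4k$, with $\mathbb EP(s)^2=1$. The Gegenbauer differential equation has eigenvalues $i(i+k-2)$, so $\mathbb E[(1-s^2)P'(s)^2]\le20k^2$. For $k\ge6$,
$$\mathbb E(1-s^2)^{-2}=\frac{(k-2)(k-4)}{(k-3)(k-5)}\le4 .$$
Integration by parts and the Cauchy–Schwarz inequality give
$$|\mathbb E[P(s)\cos Ns]|\le\frac1N\int|(P\varpi)'|\le\frac1N\Big(\mathbb E|P'|+k\,\mathbb E\frac{|P|}{1-s^2}\Big)\le\frac{9k}N\le\frac1{2H}.$$
So the low-degree part has $L^2$ norm at most $1/(2H)$. It contributes at most this amount to $|\mathbb E[F\cos Ns]|$.

*High degrees.* Let $Y_{i1},\dots,Y_{iD_i}$ be an orthonormal basis of the real spherical harmonics of degree $i$. We use the addition and Funk–Hecke formulas (Atkinson and Han, 2012, Chapter 2). The first states that
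$$\Pi_i(a\cdot b)=D_i^{-1/2}\sum_pY_{ip}(a)Y_{ip}(b).$$
The second implies that, for a unit vector $v$, the conditional mean $\mathbb E[Y_{ip}(a)\mid v\cdot a]$ is $Y_{ip}(v)$ times a factor independent of $p$.

Let $M_i$ be the matrix with entries $\mathbb E[F\,Y_{ip}(a)Y_{iq}(b)]$. Each nonconstant term of $F$ depends on one linear form of $a$ and one of $b$. It therefore contributes a matrix of rank at most one. Thus $\operatorname{rank}M_i\le n$ for $i\ge1$, and
$$|\mathbb E[F\,\Pi_i(s)]|=\frac{|\operatorname{tr}M_i|}{\sqrt{D_i}}\le\sqrt{\frac n{D_i}}\,\|M_i\|_{\rm HS}.$$
Bessel's inequality gives $\sum_i\|M_i\|_{\rm HS}^2\le1$. For $i\ge4k$, we have $D_i\ge\binom{i+k-2}{k-2}\ge5^{k-2}$, whereas $n\le4^k$. By the Cauchy–Schwarz inequality, the high degrees contribute at most $5(4/5)^{k/2}$. This is at most $1/(2H)$ for large $k$. Averaging over the two norms completes the proof. ∎

**Lemma B.2.** *In Example 4.2, for $\ell$ large in terms of $H$, the numbers $\theta_i$ can be chosen so that the following holds. Every $F:Z\to[-1,1]$ computed by a feedforward network with an affine output and at most $2^\ell$ logistic, ReLU, or threshold units is $H$-uncorrelated.*

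*Proof.* All these networks fit into one architecture. Each unit reads the input and all earlier units, and an extra parameter per unit selects its activation. This architecture uses $O(4^\ell)$ parameters and operations. By (F3), the class has pseudo-dimension $O(2^{8\ell})$.

Draw the $\theta_i$ independently and uniformly from $[0,2\pi]$. For each $j\ge1$, the variables $\cos j\theta_i$ are independent and centered. Moreover,
$$\mathbb E_\zeta[F(\zeta)\cos j\theta(\zeta)]=\mathbb E_{\tilde\zeta}\,\frac1M\sum_{i=1}^MF(\bar z_i+\tilde\zeta)\cos j\theta_i .$$
Apply (F4) for each value of $\tilde\zeta$, and recall that $M\ge2^{10\ell}$. We obtain
$$\mathbb E_{\theta_1,\dots,\theta_M}\sum_{j=1}^H\sup_F\big|\mathbb E_\zeta[F(\zeta)\cos j\theta(\zeta)]\big|\le CH2^{-\ell}.$$
For large $\ell$, the right-hand side is at most $1/H$. Hence some choice of the $\theta_i$ has the required property. ∎
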